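# Trust region affine scaling for concave programs: convergence of the iterates, strict complementarity and local minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Monteiro and Wang proved that the iterates of their trust region affine scaling algorithm, run with exact Hessians, converge when the objective function is convex or concave and its Hessian has a constant null space. We ask whether concave programs need this condition, and what kind of point the algorithm finds. Let the objective function be concave on $\mathbb R^n$, and let the initial point have a bounded level set and not be a maximizer. Without any nondegeneracy assumption, we prove that the iterates converge to a strictly complementary KKT point in two cases: the models are linear and the gradient is locally Lipschitz, or the models use exact Hessians and the third derivatives are locally Hölder continuous. Convergence is R-linear in the first case, and in the second when the Hölder exponent is one. A locally Lipschitz Hessian is not enough: with exact Hessians the iterates can then oscillate on a rectangle. Finally, for linear models on a polytope and every fixed radius in $(0,2/3)$ outside a countable set, the limit is a local minimizer for almost every admissible initial point. No strict saddle or Łojasiewicz-type condition is assumed.

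*Keywords:* Concave minimization; Affine scaling algorithm; Trust region method; Strict complementarity; Saddle avoidance

## 1. Introduction

The affine scaling (AS) algorithm of Dikin [4] minimizes a model of the objective function over an ellipsoid inscribed in the feasible region. Its behavior on degenerate linear programs was clarified by Tsuchiya [18], Tseng and Luo [17] and Tsuchiya and Muramatsu [20], and on degenerate convex quadratic programs by Monteiro and Tsuchiya [9]. Ye [21] and Bonnans and Bouhtou [2] treated nonconvex quadratic programs under nondegeneracy assumptions. Gonzaga and Carlos [7] and Sun [14] considered nonquadratic convex functions.

Monteiro and Wang [10] chose the radius of the ellipsoid by a trust region rule, and analyzed convex and concave functions side by side. Under primal nondegeneracy, they showed that all accumulation points are KKT points. To prove that the iterates converge, they used exact Hessians and assumed that the null space of the Hessian is the same at all feasible points. With both assumptions, the limit satisfies the weak second order necessary condition.

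The later results on convergence of the iterates that we know of also restrict the form of the objective function. Tseng [15] proved convergence for a class of box constrained quadratic programs that includes the concave ones. Tseng, Bomze and Schachinger [16] obtained convergence of the iterates of related first order methods for quadratic programs; see also [1]. Chen and So [3] recently proved convergence of the entropic Bregman gradient method for subanalytic functions. Their linear rate requires an exponent condition, which they derive from strict complementarity and a Łojasiewicz exponent of $1/2$. For general concave functions, interior trust region methods with a barrier term have $\mathcal O(1/\varepsilon)$ iteration bounds for reaching an approximate KKT point or an approximate minimizer (see Su et al. [13]).

A separate line of work shows that first order methods avoid *strict* saddle points from almost every initial point; see Lee et al. [8], Panageas, Piliouras and Wang [12] and Muşat and Boumal [11]. These results do not exclude other saddle points, and concavity alone does not exclude them either. For example, take $f(t,y)=t-(y-t)^2$ on $[0,1]^2$. The projected gradient method with any fixed stepsize sends an open set of points to the origin and stays there, although the origin is not a local minimizer.

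In this paper we ask whether the null space condition of [10] is needed for concave programs, and whether the limit is more than a stationary point. For a function that is concave on $\mathbb R^n$, and an initial point that has a bounded level set and is not a maximizer, we obtain three answers. None of them assumes nondegeneracy.

First, the iterates converge, and the limit is always a *strictly complementary* KKT point. This holds for linear models if $f\in C^{1,1}$, and for exact Hessians if $f\in C^{3,\omega}$ with $\omega>0$. The rate is R-linear for linear models and for $\omega=1$ (Theorem 3.7). There is no convex counterpart, since a convex program need not have a strictly complementary solution. It follows that, with exact Hessians, every such run on a concave quadratic program converges to a local minimizer (Corollary 3.9).

Second, for linear models on a polytope and all but countably many fixed radii in $(0,2/3)$, the limit is a local minimizer for almost every admissible initial point (Theorem 4.4). The saddle points may be arbitrarily flat, nonisolated or degenerate.

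Third, the null space condition cannot simply be deleted from [10]. With exact Hessians, the iterates can fail to converge for a concave $f\in C^{2,1}$ (Theorem 5.1). The critical order of smoothness for convergence is therefore three. We do not settle the borderline class $C^3$, or the rate for $\omega<1$.

The proofs rest on one observation. Write $f$ as a limiting tangent plane minus a convex function $h\ge0$. Any motion transverse to the AS direction of the tangent plane increases $h$, up to a small error. Since $h$ tends to zero along the iterates, the total transverse motion is small.

Section 2 states the algorithm and the known facts that we use. Section 3 proves convergence and strict complementarity. Section 4 treats local minimality for almost every initial point, and Section 5 gives the oscillating example. Appendix A proves an inequality for the potential function of Section 3.

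We write $X=\operatorname{diag}(x)$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. Logarithms of vectors are taken componentwise. A subvector $x_N$ is padded with zeros when it is used as an element of $\mathbb R^n$. The class $C^{j,\omega}$ consists of the functions whose $j$th derivatives are locally Hölder continuous with exponent $\omega\in(0,1]$. The letter $C$ denotes positive constants that may change from line to line, and $\xi\asymp\eta$ means $\xi=\mathcal O(\eta)$ and $\eta=\mathcal O(\xi)$.

## 2. The algorithm and preliminary results

This section fixes the problem, the assumptions and the algorithm, and records the facts needed later. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal P\equiv\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$. Let $\mathcal P^0\equiv\{x\in\mathcal P\mid x>0\}$ and $L\equiv\operatorname{Null}(A)$. For $x>0$, let $P=P(x)$ be the orthogonal projection onto $\operatorname{Null}(AX)$. A point $x^*\in\mathcal P$ is a *strictly complementary KKT point* if some $s^*\in\nabla f(x^*)+\operatorname{Range}(A^{\rm T})$ satisfies $s^*\ge0$, $X^*s^*=0$ and $x^*+s^*>0$.

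The model at the iterate $x^k$ is $q_k(d)\equiv\nabla f(x^k)^{\rm T}d-\frac12d^{\rm T}H_kd$.

**Assumption 1.** *$\operatorname{rank}(A)=m$, and $f:\mathbb R^n\to\mathbb R$ is concave and of class $C^{1,1}$.*

**Assumption 2.** *The point $x^0\in\mathcal P^0$ does not maximize $f$ over $\mathcal P$, and $\{x\in\mathcal P\mid f(x)\le f(x^0)\}$ is bounded.*

**Assumption 3.** *One of the following holds:*

- (a) *$H_k=0$ for all $k$;*
- (b) *$H_k=-\nabla^2f(x^k)$ for all $k$, and $f\in C^{3,\omega}$ for some $\omega\in(0,1]$.*

These assumptions are in force in Sections 2 and 3. In both cases $H_k$ is positive semidefinite.

**Algorithm 1** (Monteiro and Wang [10]). Fix $\sigma,\bar\beta\in(0,1)$ and put $\beta_0=\bar\beta$. For $k=0,1,\dots$:

- (a) For some $\tilde\beta_k\in[(1-\sigma)\beta_k,\min(\bar\beta,(1+\sigma)\beta_k)]$, take a minimizer $d^k$ of $q_k$ over $\{d\in L\mid\|X_k^{-1}d\|\le\tilde\beta_k\}$.
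- (b) Compute $r_k=(f(x^k)-f(x^k+d^k))/(-q_k(d^k))$. Put $x^{k+1}=x^k+d^k$ if $r_k>0.25$, and $x^{k+1}=x^k$ otherwise.
- (c) Choose $\beta_{k+1}$ in $(\beta_k/8,\beta_k/2]$ if $r_k\le0.25$, in $[\beta_k/2,\beta_k]$ if $0.25<r_k<0.75$, and in $[\beta_k,\min(2\beta_k,\bar\beta)]$ if $r_k\ge0.75$.

Let $\mathcal S\equiv\{k\mid r_k>0.25\}$ be the set of successful iterations. We drop the index $k$ when discussing a single iteration, and write $u\equiv X^{-1}d$.

If $f(x)\le f(x^0)$, then $x$ is not a maximizer, so $PX\nabla f(x)\ne0$ by concavity. Comparison with the scaled steepest descent step gives

$$-q(d)\ge\tilde\beta\,\|PX\nabla f(x)\|>0.\tag{2}$$

Thus the algorithm is well defined, $\{x^k\}$ is bounded, and $f(x^k)$ is nonincreasing with a limit $f^\infty$. The optimality conditions of the subproblem provide $\mu\ge0$ such that $\mu(\|u\|-\tilde\beta)=0$ and

$$PX(\nabla f(x)-Hd)+\mu u=0,\qquad z^{\rm T}Hz\le\mu\|X^{-1}z\|^2\quad\forall z\in L.\tag{3}$$

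If $\mu=0$, then (3) gives $Hd=0$ and $PX\nabla f(x)=0$. Hence $\mu>0$ and $\|u\|=\tilde\beta$. From (3) and concavity, respectively, we obtain

$$-q(d)=\mu\tilde\beta^2-\tfrac12d^{\rm T}Hd\ge\tfrac12\mu\tilde\beta^2\ge\tfrac12d^{\rm T}Hd,\qquad r\ge1-\frac{d^{\rm T}Hd}{-2q(d)}.\tag{4}$$

In particular, under Assumption 3(a) all iterations are successful and $\beta_k=\bar\beta$.

The next result is Theorem 3.11 of [10]. It requires neither nondegeneracy nor, as noted at the end of Section 3 of that paper, more than continuous differentiability of $f$.

**Proposition 2.1.** $\lim_{k\to\infty}P(x^k)X_k\nabla f(x^k)=0$.

Together with (2), this shows that $\mathcal S$ is infinite and $f(x^k)>f^\infty$ for all $k$. Also, $q_k(d^k)\to0$ along $\mathcal S$.

**Lemma 2.2.**

- (a) *For each $g\in\mathbb R^n$ there is $C=C(A,g)$ such that $\|XPXg\|\le C\|PXg\|^2$ for all $x>0$.*
- (b) *There is $C=C(A)$ such that $|(PXg)_i|\le Cx_i\|g\|$ for all $x>0$, $g$ and $i$.*

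**Proof.** Part (a) is the bound of Tseng and Luo [17]. It is the case of [10, Lemma 4.6] with scaling matrix $X^{-1}$ and homogeneous constraints. For (b), let $\iota$ be the $i$th unit vector. Then $(PXg)_i=g^{\rm T}XPX\iota/x_i$, and $\|XPX\iota\|\le Cx_i^2$ by (a). □

**Lemma 2.3.** *Let $h\in C^{1,1}$ be convex on $\mathbb R^n$. For $x,z$ in a bounded set,*

$$\|\nabla h(x)-\nabla h(z)\|^2\le C\,[h(x)-h(z)-\nabla h(z)^{\rm T}(x-z)].$$

**Proof.** The bracket is a nonnegative function $\phi$ of $x$. For a small $\tau>0$ independent of $x$ and $z$, we have $0\le\phi(x-\tau\nabla\phi(x))\le\phi(x)-\frac\tau2\|\nabla\phi(x)\|^2$. □

## 3. Convergence to a strictly complementary point

The goal of this section is Theorem 3.7. Subsection 3.1 identifies a limiting linear objective function. Subsection 3.2 shows that the steps differ from AS steps for this function by summable errors. Subsection 3.3 deduces strict complementarity and the rates. The estimates hold for all large $k$, with constants that may depend on the run.

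### 3.1. The limiting tangent plane

The first lemma uses the constancy of the gradient on sets of maximizers, an idea taken from [7] and [10, Appendix A].

**Lemma 3.1.** *There is an affine function $\Delta$, with gradient $c$, such that the convex function $h\equiv f^\infty+\Delta-f$ is nonnegative on $\mathbb R^n$, and $\Delta$, $h$ and $\nabla h$ vanish at every accumulation point $\bar x$ of $\{x^k\}$. Moreover, $c^{\rm T}z=0$ for every $z\in L$ whose support lies in that of $\bar x$.*

**Proof.** For such $\bar x$ and $z$ we have $|\nabla f(x)^{\rm T}z|\le\|PX\nabla f(x)\|\,\|X^{-1}z\|$. Proposition 2.1 therefore gives $\nabla f(\bar x)^{\rm T}z=0$.

Let $\hat x$ be an accumulation point with the same support as $\bar x$. The tangent plane at $\bar x$ majorizes $f$ and takes the value $f^\infty=f(\hat x)$ at $\hat x$. So it is also tangent at $\hat x$. It follows that $\{\nabla f(x^k)\}$ has finitely many accumulation points.

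Since $(1-\bar\beta)x^k\le x^{k+1}\le(1+\bar\beta)x^k$, the two components of any accumulation point of $\{(x^k,x^{k+1})\}$ have the same support. Hence $\nabla f(x^{k+1})-\nabla f(x^k)\to0$. A bounded sequence with vanishing increments and finitely many accumulation points converges, so $\nabla f(x^k)\to c$ for some $c$. Tangent planes of a concave function with equal slopes coincide. We take $f^\infty+\Delta$ to be this common tangent plane. □

Put $\Delta_k\equiv\Delta(x^k)$ and $h_k\equiv h(x^k)$. Both tend to zero, and $\Delta_k\ge f(x^k)-f^\infty>0$. Define

$$a\equiv PXc,\qquad\gamma\equiv\|a\|.$$

For every accumulation point $\bar x$,

$$\Delta(x)=a^{\rm T}X^{-1}(x-\bar x).\tag{5}$$

Thus $\gamma_k>0$. Along any subsequence converging to $\bar x$, the vectors $X_k^{-1}(x^k-\bar x)$ are bounded. Hence $\Delta_k=\mathcal O(\gamma_k)$.

We split the step as follows:

$$u=-\alpha\,a/\gamma+w,\quad w\perp a,\qquad d'\equiv-\alpha Xa/\gamma,\quad d''\equiv Xw,\quad D\equiv\alpha\gamma.$$

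Then $d=d'+d''$ with $d',d''\in L$, and $D_k=\Delta_k-\Delta_{k+1}$ for $k\in\mathcal S$.

**Lemma 3.2.** *Along $\mathcal S$ we have $\mu D/\gamma^2\to1$. For all large $k\in\mathcal S$,*

$$0<D\le2\mu,\qquad\|d'\|=\mathcal O(D),\qquad1/\mu=\mathcal O(D/\Delta^2),\qquad\mu\|w\|^2=(\nabla h(x)+Hd)^{\rm T}d''.$$

**Proof.** Let $g=\nabla h(x)+Hd$. By (4), $\|Hd\|^2=\mathcal O(d^{\rm T}Hd)\to0$ along $\mathcal S$, so $g\to0$ along $\mathcal S$. Relation (3) reads $\mu u=-a+PXg$. Multiplying it by $w$ gives the last identity. Multiplying it by $a$ and using Lemma 2.2(a) gives

$$\mu D=\gamma^2-g^{\rm T}Xa=\gamma^2(1+\mathcal O(\|g\|)).$$

The other claims follow from $|D|\le\gamma$, $\|Xa\|=\mathcal O(\gamma^2)$ and $\Delta=\mathcal O(\gamma)$. □

### 3.2. Convergence of the iterates

Let $\nu=1/2$ under Assumption 3(a) and $\nu=1/(1+\omega)$ under Assumption 3(b), so that $1/2\le\nu<1$. Define

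$$G\equiv\min\{\mu\|w\|^2,\ \mu^{1+\nu}\|w\|\}.$$

The next lemma is the main estimate. It says that the transverse part of the step increases $h$.

**Lemma 3.3.** *For all large $k\in\mathcal S$,*

$$h_{k+1}\ge h_k-CD_k\sqrt{h_k}-CD_k^2+G_k/C.\tag{6}$$

**Proof.** Lemma 2.3, with $z$ an accumulation point, gives $\|\nabla h(x)\|=\mathcal O(\sqrt{h(x)})$. Under Assumption 3(a), convexity and Lemma 3.2 yield

$$h(x+d)\ge h(x)+\nabla h(x)^{\rm T}(d'+d'')\ge h(x)-CD\sqrt{h(x)}+\mu\|w\|^2.$$

Now let Assumption 3(b) hold, so that $H=\nabla^2h(x)$. Put $z=x+d'$ and $E=d''^{\rm T}Hd''$. By (3), $E\le\mu\|w\|^2$. As above, $h(z)\ge h(x)-CD\sqrt{h(x)}$. Since $\nabla h(z)=\nabla h(x)+Hd'+\mathcal O(D^2)$, Lemma 3.2 gives $\nabla h(z)^{\rm T}d''=\mu\|w\|^2-E+\mathcal O(D^2)$. Taylor's formula at $z$ now gives

$$h(x+d)\ge h(x)-CD\sqrt{h(x)}-CD^2+(\mu\|w\|^2-E)+R,$$

where

$$R=\int_0^1(1-t)\,d''^{\rm T}\nabla^2h(z+td'')\,d''\,dt\ge0.$$

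This proves (6) if $E\le\frac12\mu\|w\|^2$.

Suppose that $E>\frac12\mu\|w\|^2$. Define $\psi(y)=d''^{\rm T}\nabla^2h(y)d''/\|d''\|^2\ge0$ and $\kappa=\psi(x)$. Then $\kappa$ is bounded, and $\kappa\ge\mu/C$ because $\|d''\|=\mathcal O(\|w\|)$. We argue as in Glaeser's inequality [6]. For $\|y\|\le\kappa^\nu$,

$$|\psi(x+y)-\kappa-\nabla\psi(x)^{\rm T}y|\le C\|y\|^{1+\omega}.$$

Taking $y$ of length $\kappa^\nu$ opposite to $\nabla\psi(x)$, and using $\psi\ge0$, we get $\|\nabla\psi(x)\|=\mathcal O(\kappa^{1-\nu})$. Hence there is $\epsilon>0$, independent of $k$, such that $\psi\ge\kappa/2$ within distance $2\epsilon\kappa^\nu$ of $x$.

Since $D=\mathcal O(\kappa)$, $D\to0$ and $\nu<1$, we have $\|d'\|\le\epsilon\kappa^\nu$ for large $k$. Restricting the integral to $t\le\min\{1,\epsilon\kappa^\nu/\|d''\|\}$ and using $E=\kappa\|d''\|^2$, we obtain

$$R\ge\tfrac14\min\{E,\ \epsilon\kappa^{\nu+1/2}\sqrt E\}\ge G/C.\qquad\square$$

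**Lemma 3.4.** *We have $h_k=\mathcal O(\Delta_k^2)$ and $\sum_{j\in\mathcal S,\,j\ge k}\|w^j\|=\mathcal O(\Delta_k^{1-\nu})$.*

**Proof.** Let $M_k=\sup_{j\ge k}h_j$. For $l\ge k$, sum (6) over the successful $j\ge l$. Since $h_j\to0$ and $\sum D_j=\Delta_l\le\Delta_k$, we get

$$h_l+C^{-1}\sum_{j\in\mathcal S,\,j\ge l}G_j\le C\Delta_k\sqrt{M_k}+C\Delta_k^2.$$

Taking the supremum over $l$ gives $M_k=\mathcal O(\Delta_k^2)$. It follows that $\sum_{j\in\mathcal S,\,j\ge k}G_j=\mathcal O(\Delta_k^2)$.

For $0<t\le\Delta_k$, let $J$ be the set of successful $j\ge k$ with $t/2<\Delta_j\le t$. Then $\sum_JG_j=\mathcal O(t^2)$. By Lemma 3.2, $\sum_J1/\mu_j=\mathcal O(t^{-2}\sum_JD_j)=\mathcal O(1/t)$. Since $\|w\|\le\sqrt{G/\mu}+G/\mu^{1+\nu}$, the Cauchy–Schwarz inequality gives

$$\sum_J\|w^j\|=\mathcal O(t^{1/2}+t^{1-\nu})=\mathcal O(t^{1-\nu}).$$

Now sum over $t=2^{-i}\Delta_k$, $i\ge0$. □

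**Proposition 3.5.** *The sequence $\{x^k\}$ converges to a point $x^*$, and $\|x^k-x^*\|=\mathcal O(\Delta_k^{1-\nu})$. The set $N\equiv\{i\mid x_i^*=0\}$ is nonempty, and*

$$f(x^k)-f^\infty\asymp\Delta_k\asymp\gamma_k\asymp\|x_N^k\|.\tag{7}$$

**Proof.** The first statement follows from $\|d\|=\mathcal O(D+\|w\|)$ and Lemma 3.4. That lemma also gives $f(x^k)-f^\infty=\Delta_k+\mathcal O(\Delta_k^2)$.

For $i\in N$ and large $j\in\mathcal S$ we have $x_i^j-x_i^{j+1}\le\|w^j\|x_i^j+CD_j$. Summing over tails gives

$$\sup_{j\ge k}x_i^j\le o(1)\sup_{j\ge k}x_i^j+C\Delta_k,$$

so $\|x_N^k\|=\mathcal O(\Delta_k)$. By Lemma 3.1, $c$ is orthogonal to $\{z\in L\mid z_N=0\}$. Hence $c=A^{\rm T}y+s$ with $s$ supported in $N$, and $\gamma=\|PXs\|=\mathcal O(\|x_N\|)$. Together with $0<\Delta=\mathcal O(\gamma)$, this proves (7) and $N\ne\emptyset$. □

From now on, let $B$ be the complement of $N$, let $p=|N|$, and put

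$$L_0\equiv\{z\in L\mid z_N=0\},\qquad L_N\equiv\{z_N\mid z\in L\},\qquad\mathcal F\equiv\{x\in\mathcal P\mid x_N=0\}.$$

The map $z\mapsto z_N$ from $L$ onto $L_N$ has a linear right inverse. Therefore

$$\text{every }y\in L_N\text{ equals }z_N\text{ for some }z\in L\text{ with }\|z\|\le C\|y\|.\tag{8}$$

In particular, every $d\in L$ is within distance $C\|d_N\|$ of $L_0$.

### 3.3. Strict complementarity and rates of convergence

Since the errors $w^k$ are summable, we can use Tsuchiya's local Karmarkar potential function [18]. Call $v\in\mathbb R^p$ *admissible* if $0<\|v\|<1$ and $e^{\rm T}v>\|v\|^2$. For such $v$, define

$$\lambda=\lambda(v)\equiv\frac{\|v\|^2}{e^{\rm T}v}\in(0,1),\qquad F(v)\equiv\sum_i\log\frac{1-v_i}{1-\lambda}.$$

Lemma A.1 gives two lower bounds for $F$.

**Lemma 3.6.** *For large $k\in\mathcal S$, the vector $v^k\equiv\alpha_ka_N^k/\gamma_k$ is admissible and $\lambda_k\equiv\lambda(v^k)$ is bounded away from $1$. Moreover, $\liminf_{k\in\mathcal S}F(v^k)/\lambda_k\le0$.*

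**Proof.** By Lemma 2.2(a), (5) and (7),

$$a_B=\mathcal O(\Delta^2),\qquad e^{\rm T}a_N=\Delta+\mathcal O(\Delta^2).\tag{9}$$

Hence $e^{\rm T}v>0$, $\|v\|\le\bar\beta$, and $\|v\|^2/e^{\rm T}v=D/\Delta+\mathcal O(D)$. The ratio $1-D_k/\Delta_k=\Delta_{k+1}/\Delta_k$ is bounded away from zero, by (7) and $x^{k+1}\ge(1-\bar\beta)x^k$. This proves the first statement.

The numbers $\Phi_k=\sum_{i\in N}\log(x_i^k/\Delta_k)$ are bounded above by (7). For large $k\in\mathcal S$,

$$\Phi_{k+1}-\Phi_k=\sum_{i\in N}\log(1-v_i+w_i)-p\log(1-D/\Delta)=F(v)+\mathcal O(D+\|w\|).$$

The errors are summable, so the partial sums of $F(v^k)$ are bounded above. On the other hand, $\Delta_k\to0$ forces $\sum D_k/\Delta_k=\infty$, and hence $\sum\lambda_k=\infty$. The last statement follows. □

**Theorem 3.7.** *Suppose that Assumptions 1–3 hold. Then, for any $\sigma,\bar\beta\in(0,1)$:*

- (a) *$\{x^k\}$ converges to a strictly complementary KKT point $x^*$ of (1).*
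- (b) *Under Assumption 3(b), $\nabla^2f(x^*)z=0$ for all $z\in L_0$.*
- (c) *Under Assumption 3(a), or 3(b) with $\omega=1$, the sequence $\{f(x^k)\}_{k\in\mathcal S}$ converges Q-linearly and $\{x^k\}$ converges R-linearly.*

**Proof.** (a) By Lemma 3.6, there is a subsequence of $\mathcal S$ along which $\limsup F(v^k)/\lambda_k\le0$ and $v^k\to\bar v$. If $\bar v=0$, Lemma A.1(a) gives $v^k/\lambda_k\to e$. If $\bar v\ne0$, then $\bar v$ is admissible and $F(\bar v)\le0$, so $\bar v>0$ by Lemma A.1(b). In both cases $a_N^k/\|a_N^k\|$ tends to a positive vector along the subsequence.

The vectors $s^k=X_k^{-1}a^k$ lie in $c+\operatorname{Range}(A^{\rm T})$ and are bounded by Lemma 2.2(b). By (7) and (9), $s_B^k\to0$, and the components of $s_N^k$ have a positive lower bound along the subsequence. Since $c=\nabla f(x^*)$, any accumulation point of this subsequence is a strictly complementary multiplier.

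For (b) and (c), note that an estimate $r_k\ge1-\mathcal O(\beta_k)$, valid for all large $k$, implies $\inf\beta_k>0$. Indeed, the radius decreases only if $r_k<0.75$, and then by a factor of at most eight.

(b) Suppose that $z^{\rm T}\nabla^2f(x^*)z<0$ for some $z\in L_0$. Then (3) bounds $\mu_k$ away from zero, and (4) gives $-q_k(d^k)\ge\tilde\beta_k^2/C$ for all large $k$. The model error is $\mathcal O(\tilde\beta_k^3)$, so $r_k\ge1-\mathcal O(\beta_k)$ and $\inf\beta_k>0$. This contradicts $q_k(d^k)\to0$ along $\mathcal S$. Since $\nabla^2f(x^*)$ is negative semidefinite, (b) follows.

(c) By Lemma 2.2(a),

$$\|PX\nabla f(x)\|\ge a^{\rm T}(a-PX\nabla h(x))/\gamma\ge\gamma/2$$

for large $k$. Hence (2) and (7) give

$$-q_k(d^k)\ge\tilde\beta_k\Delta_k/C.\tag{10}$$

Under Assumption 3(a) we have $\beta_k=\bar\beta$. Under Assumption 3(b) with $\omega=1$, let $z\in L_0$ be a unit vector. The function $z^{\rm T}\nabla^2h(\cdot)z$ is nonnegative, vanishes at $x^*$ by (b), and has a locally Lipschitz gradient. So, uniformly in $z$,

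$$z^{\rm T}H_kz=\mathcal O(\|x^k-x^*\|^2)=\mathcal O(\Delta_k).$$

By (7) and (8), $d^k$ is within $\mathcal O(\Delta_k\tilde\beta_k)$ of $L_0$. Therefore $(d^k)^{\rm T}H_kd^k=\mathcal O(\Delta_k\tilde\beta_k^2)$, whether or not $k\in\mathcal S$. Now (4) and (10) give $r_k\ge1-\mathcal O(\beta_k)$.

In both cases, then, $\inf\beta_k>0$. By (10), each late successful iteration reduces $f(x^k)-f^\infty$ by a fixed fraction. Each unsuccessful iteration at least halves the radius, so the number of consecutive unsuccessful iterations is bounded. Proposition 3.5 completes the proof. □

At a strictly complementary point, local minimality can be tested on the face $\mathcal F$.

**Lemma 3.8.** *If $f$ is constant on a neighborhood of $x^*$ in $\mathcal F$, then $x^*$ is a local minimizer of (1).*

**Proof.** Let $x\in\mathcal P$ be close to $x^*$. By (8), there is $x'\in x^*+L_0$ with $\|x-x'\|\le C\|x_N\|$. Then $x'\in\mathcal F$ and $f(x')=f(x^*)$. Hence

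$$f(x)-f(x^*)=c^{\rm T}(x-x')+o(\|x_N\|)=(s_N^*)^{\rm T}x_N+o(\|x_N\|)\ge0.\qquad\square$$

**Corollary 3.9.** *Suppose that Assumptions 1, 2 and 3(b) hold, and that $\operatorname{Null}(\nabla^2f(x))$ is independent of $x\in\mathcal P$, as it is for quadratic $f$. Then $\{x^k\}$ converges to a local minimizer of (1).*

**Proof.** By Theorem 3.7(b), $L_0$ lies in the common null space. So $f$ is affine on $\mathcal F$. It is constant there because $c\perp L_0$. □

## 4. Local minimality for almost every initial point

Without the hypotheses of Corollary 3.9, the limit can be a saddle point. For $f(t,y)=t-y^4$ on $[0,1]\times[-1,1]$, a run started on the line $y=0$ converges to the origin under either model. We now show that, for linear models, such initial points are exceptional.

In this section Assumptions 1 and 3(a) hold, $\mathcal P$ is bounded, and $\tilde\beta_k=\bar\beta=\beta<2/3$. Let $\Omega$ be the relatively open set of points of $\mathcal P^0$ that do not maximize $f$ over $\mathcal P$. Algorithm 1 iterates the locally Lipschitz map

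$$T:\Omega\to\Omega,\qquad T(x)=x+\beta V(x),\qquad V(x)\equiv-\frac{XPX\nabla f(x)}{\|PX\nabla f(x)\|}.$$

By Theorem 3.7, $\ell(x)\equiv\lim_kT^k(x)$ exists for every $x\in\Omega$. Null sets refer to Lebesgue measure on the affine space under consideration. The first lemma adapts an argument of Muşat and Boumal [11] to Lipschitz maps.

**Lemma 4.1.** *For all but countably many $\beta$, the preimage under $T$ of every null set is null.*

**Proof.** By Rademacher's theorem, $V$ has a derivative $V'(x):L\to L$ almost everywhere. Each point belongs to at most $n-m$ of the sets $\{x\mid\det(I+\beta V'(x))=0\}$, and $\Omega$ has finite measure. So only countably many of these sets have positive measure. Take any other $\beta$ and a Borel null set $Z$. The area formula [5] gives $\int_{T^{-1}(Z)}|\det T'|=0$, and hence $T^{-1}(Z)$ is null. □

Fix a set $N$ that occurs as the zero set of some $\ell(x)$. Every limit with this zero set maximizes $f$ over the affine hull of $\mathcal F$. As in Lemma 3.1, all these limits have the same tangent plane. Thus $c$, $\Delta$ and $h$ depend only on $N$, and $\Delta(x)=(s_N^*)^{\rm T}x_N$ on $\mathcal P$, with $s_N^*>0$.

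Let $\pi$ maximize $\sum_{i\in N}\log\pi_i$ over the nonempty bounded set $\{\pi\in L_N\mid\pi>0,\ (s_N^*)^{\rm T}\pi=1\}$. The optimality condition says that $(1/(p\pi_i)-s_i^*)_{i\in N}$ is orthogonal to $L_N$. We may therefore choose the multiplier so that $s_i^*=1/(p\pi_i)$ for $i\in N$. For $x\in\mathcal P^0$ define

$$\chi_i\equiv\frac{x_i}{\pi_i\Delta(x)}-1\ \ (i\in N),\qquad\hat a\equiv\frac a\gamma,\qquad\rho\equiv\frac{PX\nabla h(x)}\gamma,\qquad\varepsilon(x)\equiv\|\chi\|+\sqrt{\Delta(x)}+\|\rho\|.$$

Then $e^{\rm T}\chi=0$, and the scaled step is $u=\beta(\rho-\hat a)/\|\rho-\hat a\|$. Put

$$\bar\lambda\equiv\beta/\sqrt p,\qquad\vartheta\equiv\frac{1-2\bar\lambda}{1-\bar\lambda}\in(-1,1).$$

Let $x_B$ range over a compact box $K\subset\mathbb R^B_{++}$. Constants may now depend on $K$. If $X_Ny\in L_N$, then (8) provides $z\in L$ with $X^{-1}z=y+\mathcal O(\Delta\|y\|)$. Hence

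$$Py=y+\mathcal O(\Delta\|y\|)\qquad\text{whenever }X_Ny\in L_N.\tag{11}$$

This applies to $y=e_N$, for which $X_Ny=x_N$. It also applies to $y_i=\chi_i/(1+\chi_i)$, for which $X_Ny=x_N-\Delta\pi$. Since $a=PXs^*=(\Delta/p)P(e_N+\chi)$, we obtain, for small $\chi$ and $\Delta$,

$$\gamma\asymp\Delta,\qquad\hat a=(e_N+\chi)/\sqrt p+\mathcal O(\|\chi\|^2+\Delta).\tag{12}$$

The next lemma extends a centering property known for linear programs [19,20].

**Lemma 4.2.** *Let $\max\{|\vartheta|,\sqrt{1-\bar\lambda}\}<\theta<1$. Every orbit whose limit has zero set $N$ satisfies $\varepsilon(x^k)=o(\theta^k)$.*

**Proof.** By Lemmas 2.2(a), 2.3 and 3.4, $\hat a^{\rm T}\rho=\mathcal O(\|\nabla h(x)\|)=\mathcal O(\Delta)$. The component of $\rho$ orthogonal to $a$ is $\mu w/\gamma$. Here $w=\mathcal O(\sqrt\Delta)$, so $\alpha\to\beta$ and, by Lemma 3.2, $\mu/\gamma\to1/\beta$. Thus $\rho=\mathcal O(\sqrt\Delta)$.

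By Lemmas 3.6 and A.1(a), $v^k/\lambda_k\to e$ along a subsequence. There, (9) gives $a_N=(\Delta/p)(e+o(1))$. Choose $z\in L$ with $z_N=\pi$. Then

$$1=c^{\rm T}z=a^{\rm T}X^{-1}z=\frac{1+o(1)}p\sum_{i\in N}\frac1{1+\chi_i}+o(1).$$

Since $e^{\rm T}\chi=0$, it follows that $\sum\chi_i^2/(1+\chi_i)=\sum1/(1+\chi_i)-p\to0$. So $\chi^k\to0$ along the subsequence.

For small $\chi$, (12) gives $u=-\bar\lambda(e_N+\chi)+\mathcal O(\delta)$, where $\delta=\|\chi\|^2+\sqrt\Delta$. Therefore

$$\frac{x_i^{k+1}}{\pi_i\Delta_k}=(1+\chi_i)(1+u_i)=1-\bar\lambda+(1-2\bar\lambda)\chi_i+\mathcal O(\delta),\qquad i\in N.$$

Averaging over $i$, and then dividing by the average, we get

$$\Delta_{k+1}/\Delta_k=1-\bar\lambda+\mathcal O(\delta_k),\qquad\chi^{k+1}=\vartheta\chi^k+\mathcal O(\delta_k).$$

Since $\Delta_k\to0$ and $\liminf\|\chi^k\|=0$, the second recursion shows that $\chi^k\to0$. The two recursions then give the stated rate. □

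We now compare two orbits. Convexity of $h$ keeps them from approaching each other along the face. This replaces the strictly unstable eigenvalue used in the usual stable manifold argument.

**Lemma 4.3.** *There are $\varepsilon_0,C_0>0$, depending on $K$, with the following property. Let $x,\tilde x\in\Omega$ satisfy $x_B,\tilde x_B\in K$ and $\varepsilon(x),\varepsilon(\tilde x)\le\varepsilon\le\varepsilon_0$. Put*

$$\eta=\log\tilde x-\log x,\qquad\eta^+=\log T(\tilde x)-\log T(x),$$

*and suppose that $\|\eta_N\|\le\|\eta_B\|$. Then, for some $W\ge\|\eta_B\|^2$,*

$$\|\eta_B^+\|^2\ge(1-C_0\varepsilon)W,\qquad\|\eta_N^+\|^2\le\|\eta_N\|^2+C_0\varepsilon W.$$

**Proof.** The hypotheses bound $\|\eta\|$ by a constant. Let $x(t)=x+t(\tilde x-x)$ and $\zeta(t)=X(t)^{-1}(\tilde x-x)$. Then $\int_0^1\zeta\,dt=\eta$, $\zeta(t)=\mathcal O(\|\eta\|)$ and $\zeta(0)=\eta+\mathcal O(\|\eta\|^2)$. On the segment, $\chi$ and $\Delta$ are convex combinations of their values at the endpoints. Hence $\hat a=e_N/\sqrt p+\mathcal O(\varepsilon)$ there, by (12).

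For fixed $g$, the vector $\phi(t)=P(x(t))X(t)g$ satisfies $\phi=X(g-A^{\rm T}y)$ for some $y=y(t)$, and $AX\phi=0$. Differentiating these two relations gives $P\phi'=P\operatorname{diag}(\zeta)\phi$ and $(I-P)\phi'=-(I-P)\operatorname{diag}(\zeta)\phi$. Thus

$$\phi'=(2P-I)\operatorname{diag}(\zeta)\phi,\qquad\|\phi'\|\le\|\zeta\|\,\|\phi\|.\tag{13}$$

Let $\Pi=I-e_Ne_N^{\rm T}/p$. Taking $g=c$ and applying (11) to $\zeta_N$, we find

$$\hat a'=(I-\hat a\hat a^{\rm T})(2P-I)\operatorname{diag}(\zeta)\hat a=\Pi\zeta_N/\sqrt p+\mathcal O(\varepsilon\|\eta\|).$$

Integration gives

$$\beta(\hat a(\tilde x)-\hat a(x))=\bar\lambda\Pi\eta_N+\mathcal O(\varepsilon\|\eta\|).\tag{14}$$

Next take $g=\nabla h(\tilde x)$. By (13), $\|(\phi/\gamma)'\|\le2\|\zeta\|\,\|\phi/\gamma\|$. At $t=1$ we have $\phi/\gamma=\rho(\tilde x)$, so $\phi/\gamma$ varies by $\mathcal O(\varepsilon\|\eta\|)$ on the segment. Put $\bar g=\nabla h(\tilde x)-\nabla h(x)$ and $\xi=\beta P(x)X\bar g/\gamma(x)$. We obtain

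$$\beta(\rho(\tilde x)-\rho(x))=\xi+\mathcal O(\varepsilon\|\eta\|),\tag{15}$$

and in particular $\xi=\mathcal O(\varepsilon)$. Define $W=\|\eta_B\|^2+\|\xi\|^2$.

Adding two instances of Lemma 2.3 gives

$$\|\bar g\|^2/C\le\bar g^{\rm T}(\tilde x-x)=(\gamma(x)/\beta)\,\xi^{\rm T}\zeta(0).$$

Since $\gamma(x)=\mathcal O(\varepsilon^2)$, this shows that $\bar g=\mathcal O(\varepsilon\sqrt W)$. By Lemma 2.2(b) and (12), $\xi_N=\mathcal O(\|\bar g\|)$. The displayed inequality also shows that $\xi^{\rm T}\zeta(0)\ge0$, so $\xi^{\rm T}\eta\ge-C\varepsilon\|\eta\|^2$. Hence

$$\xi_N=\mathcal O(\varepsilon\sqrt W),\qquad\xi_B^{\rm T}\eta_B\ge-C\varepsilon W.\tag{16}$$

Within distance $\mathcal O(\varepsilon)$ of $-e_N/\sqrt p$, the derivative of $y\mapsto y/\|y\|$ is $\Pi+\mathcal O(\varepsilon)$. By (14)–(16), the scaled steps $u,\tilde u$ at $x,\tilde x$ therefore satisfy

$$\tilde u-u=\xi_B-\bar\lambda\Pi\eta_N+\mathcal O(\varepsilon\sqrt W).$$

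Both steps equal $-\bar\lambda e_N+\mathcal O(\varepsilon)$, and $\eta^+=\eta+\log(e+\tilde u)-\log(e+u)$. Consequently,

$$\eta_B^+=\eta_B+\xi_B+\mathcal O(\varepsilon\sqrt W),\qquad\eta_N^+=\Big(I-\frac{\bar\lambda}{1-\bar\lambda}\Pi\Big)\eta_N+\mathcal O(\varepsilon\sqrt W).$$

The last matrix is symmetric with eigenvalues in $\{1,\vartheta\}$. Squaring and using (16) proves the lemma. □

**Theorem 4.4.** *Suppose that Assumption 1 holds and $\mathcal P$ is bounded. For all but countably many $\beta\in(0,2/3)$, and almost every $x^0\in\Omega$, Algorithm 1 with $H_k=0$ and $\tilde\beta_k=\bar\beta=\beta$ converges R-linearly to a local minimizer of (1).*

**Proof.** Take $\beta$ as in Lemma 4.1. Call $x\in\Omega$ *bad* if $\ell(x)$ has zero set $N$ and is not a local minimizer. There are finitely many sets $N$. So, by Theorem 3.7, it suffices to show that the bad points form a null set.

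By Lemma 3.8, we may assume that $\dim\mathcal F\ge1$. The maximizers of $f$ over the affine hull of $\mathcal F$ form a closed convex set. Its boundary $\mathcal Z$ in that affine hull is null there. Again by Lemma 3.8, $\ell(x)\in\mathcal Z$ for every bad $x$.

Fix a box $K$. Decrease $\varepsilon_0$ so that $C_0\varepsilon_0/(1-\theta)\le1/2$. Then the numbers $\varepsilon_k=\varepsilon_0\theta^k$ satisfy $\prod_k(1-C_0\varepsilon_k)\ge1/2$. Define the Borel set

$$\mathcal N_K=\{x\in\Omega\mid\ell(x)\in\mathcal Z,\ \ (T^kx)_B\in K\text{ and }\varepsilon(T^kx)\le\varepsilon_k\text{ for all }k\ge0\}.$$

Let $x,\tilde x\in\mathcal N_K$ be distinct points with $x_N=\tilde x_N$. Put $\eta^k=\log T^k\tilde x-\log T^kx$ and $t_k=\|\eta_N^k\|^2/\|\eta_B^k\|^2$, so that $t_0=0$. As long as $t_k\le1$, Lemma 4.3 gives

$$\|\eta_B^{k+1}\|^2\ge(1-C_0\varepsilon_k)\|\eta_B^k\|^2,\qquad1+t_{k+1}\le\frac{1+t_k}{1-C_0\varepsilon_k}.$$

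By induction, $t_k\le1$ and $\|\eta_B^k\|^2\ge\frac12\|\eta_B^0\|^2$ for all $k$. Letting $k\to\infty$, we get

$$\|\tilde x-x\|\le C\|\ell(\tilde x)-\ell(x)\|.$$

So the intersection of $\mathcal N_K$ with any translate of $L_0$ is a Lipschitz image of a subset of $\mathcal Z$, and is null in that translate. By Fubini's theorem, $\mathcal N_K$ is null.

By Lemma 4.2, every bad point lies in $T^{-k}(\mathcal N_K)$ for some $k\ge0$ and some $K=[1/j,j]^B$ with $j$ a positive integer. By Lemma 4.1, these countably many sets are null. □

## 5. An example with a Lipschitz continuous Hessian

This section shows that $C^{3,\omega}$ cannot be replaced by $C^{2,1}$ in Theorem 3.7(a). In the example, the curvature along the limiting edge is concentrated on two thin ridges, and the iterates jump from one ridge to the other.

**Theorem 5.1.** *Let $\mathcal P=\{x\in\mathbb R^4_+\mid x_1+x_2=1,\ x_3+x_4=2\}$ and $\bar\beta\in(0,1)$. There are a concave $f\in C^{2,1}(\mathbb R^4)$ and a point $x^0$ satisfying Assumption 2 for which Algorithm 1, with $H_k=-\nabla^2f(x^k)$ and $\tilde\beta_k=\beta_k$, accepts every step and has two distinct accumulation points.*

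**Proof.** *The function.* Write $x=(t,1-t,1+y,1-y)$, $\beta=\bar\beta$ and $\Gamma(y)=((1+y)^{-2}+(1-y)^{-2})^{1/2}$. In the variables

$$\alpha=-(t^{-2}+(1-t)^{-2})^{1/2}d_t,\qquad w=\Gamma(y)d_y,$$

the trust region is the disc $\alpha^2+w^2\le\beta^2$. Let $\alpha_0=\sqrt3\beta/2$ and $\phi(z)=z/\sqrt{1+z^2}$. Choose $y_0\in(0,1)$ and $\tau$ such that

$$2y_0\Gamma(y_0)=\beta/2,\qquad(1+\phi(1))(1-2\alpha_0)<\alpha_0(\tau-1)\phi'(1).\tag{17}$$

Define

$$R_\pm=\sqrt{t^2+(\pm y-y_0+\tau t)^2},\qquad h(t,y)=\frac{M(\Lambda-2y_0)^2\,t^2}{\Lambda-R_+-R_-},\qquad M=\frac{\Gamma(y_0)^2}{\alpha_0\phi'(1)}.$$

Here $\Lambda$ is chosen so that the denominator of $h$ is at least $1$ on the disc $t^2+y^2\le4$.

On this disc $h$ is convex, because the denominator is concave and $t^2/s$ is jointly convex and nonincreasing in $s>0$. It is smooth except at $(0,\pm y_0)$. Near these points, the $j$th derivatives of the reciprocal of the denominator are $\mathcal O(R_\pm^{1-j})$ for $j\ge1$, while $|t|\le R_\pm$. So the third derivatives of $h$ are bounded, and $h\in C^{2,1}$.

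To extend $h$ to the plane, let $g=\Lambda'(t^2+y^2-3)$ with $\Lambda'$ large. Take a smooth, convex, coordinatewise nondecreasing function of two variables that equals their maximum when they differ by at least one. Apply it to $(h,g)$ inside the disc, and use $g$ outside. The result is convex, of class $C^{2,1}$, and equal to $h$ near the rectangle $[0,1]\times[-1,1]$. We still call it $h$, and set $f(x)=x_1-h(x_1,x_3-1)$.

*One step.* Let $y=y_0+(z-\tau)t$, with $z$ near $1$ and $t>0$ small. Then $\partial R_+/\partial y=\phi(z)$ and $\partial z/\partial t=(\tau-z)/t$. We have $h_t=\mathcal O(t)$ and $h_{tt}=\mathcal O(1)$. Differentiation also gives

$$h_y=Mt^2(1+\phi(z))+\mathcal O(t^3),\qquad h_{yy}=Mt\phi'(z)+\mathcal O(t^2),$$

$$h_{ty}=Mt\,[2(1+\phi(z))+(\tau-z)\phi'(z)]+\mathcal O(t^2).$$

Hence, up to errors $\mathcal O(t)$ in the coefficients,

$$-q(d)/t=\alpha+\tfrac12\kappa(z)w^2,\qquad\kappa(z)\equiv\frac{\phi'(z)}{\alpha_0\phi'(1)}.$$

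For $z$ near $1$, the maximizers of the right-hand side over the trust region are $\alpha=1/\kappa(z)$, $w=\pm\bar w(z)$, where $\bar w=(\beta^2-\kappa^{-2})^{1/2}$. The function $\bar w$ is strictly decreasing, and $\bar w(1)=\beta/2$. As $t\to0$, the solutions of the subproblem approach these maximizers uniformly in $z$.

The actual reduction is $\alpha t+\mathcal O(t^2)$. So the ratio $r$ tends to $6/7$ as $(t,z)\to(0,1)$. Moreover,

$$h_y+h_{ty}d_t=Mt^2\,[(1+\phi(z))(1-2\alpha)-\alpha(\tau-z)\phi'(z)+\mathcal O(t)].$$

By (17), we can choose $\epsilon>0$ and then $t_0>0$ with the following property. On the strip $\Sigma=(0,t_0]\times[1-\epsilon,1+\epsilon]$, every solution of the subproblem satisfies

$$r>0.75,\qquad\alpha>\alpha_0/2,\qquad|w|>\beta/4,\qquad h_y+h_{ty}d_t<0.$$

Thus the step is accepted and the radius remains $\beta$. Reversing the sign of $d_y$ changes $q$ by $2(h_y+h_{ty}d_t)d_y$, so every solution has $w<0$.

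The solution is unique if $t_0$ is small. Indeed, two solutions have the same norm and minimize the same convex Lagrangian. If they are distinct, their difference is an eigenvector for the largest eigenvalue of the Hessian of $-q/t$ in $(\alpha,w)$. They are then mirror images in the line orthogonal to this eigenvector. That Hessian tends to $\operatorname{diag}(0,\kappa(z))$, so the two values of $w$ would have opposite signs, which is impossible. By uniqueness, the step depends continuously on $(t,z)\in\Sigma$.

*The orbit.* Let $(t^+,y^+)$ be the next iterate, and define $z^+$ by $-y^+=y_0+(z^+-\tau)t^+$. The problem is symmetric in $y$, so it suffices to find an orbit of the continuous map $(t,z)\mapsto(t^+,z^+)$ that stays in $\Sigma$.

The ratio $t^+/t$ is positive and bounded above by a constant less than one. As $t\to0$,

$$-y^+\to-y_0+\bar w(z)/\Gamma(y_0).$$

By (17), this limit exceeds $y_0$ for $z=1-\epsilon$ and is less than $y_0$ for $z=1+\epsilon$. After decreasing $t_0$, we therefore have $z^+>1+\epsilon$ on the first side of $\Sigma$ and $z^+<1-\epsilon$ on the second.

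It follows that every path in $\Sigma$ joining the two sides has a subpath whose image is again such a path. Starting from the segment $t=t_0$, we obtain a nested sequence of nonempty compact intervals. The orbit of a common point stays in $\Sigma$. Along the corresponding run, $t\to0$ and $y$ approaches $y_0$ and $-y_0$ alternately. □

By Theorem 3.7, Algorithm 1 with linear models converges R-linearly on the same problem from the same initial point. Here it is the use of exact second derivatives that destroys convergence.

## Appendix A

We prove the bounds on $F$ used in Sections 3 and 4. Estimates of this kind underlie the analyses in [9,20]. We include a proof that covers all radii below one.

**Lemma A.1.** *Let $v\in\mathbb R^p$ be admissible and let $\lambda=\lambda(v)$.*

- (a) *If $\|v\|\le\beta<2/3$, then $F(v)\ge\|v-\lambda e\|^2/(C\lambda)$, where $C$ depends only on $\beta$.*
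- (b) *If $v_i\le0$ for some $i$, then $F(v)>0$.*

**Proof.** (a) The definition of $\lambda$ gives $\sum(\lambda-v_i)=\|v-\lambda e\|^2/\lambda$. If $\lambda>\beta$, then all $v_i<\lambda$ and

$$F(v)\ge\sum\frac{\lambda-v_i}{1-v_i}\ge\frac12\sum(\lambda-v_i).$$

If $\lambda\le\beta$, apply $\log(1-z)\ge-z-z^2/(2\min\{1,1-z\})$ to $z=(v_i-\lambda)/(1-\lambda)$. This gives

$$F(v)\ge\frac{\|v-\lambda e\|^2}{\lambda(1-\lambda)}\Big(1-\frac\beta{2(1-\beta)}\Big).$$

(b) Each nonpositive component contributes at least $-\log(1-\lambda)$ to $F$, and deleting these components does not increase $\lambda$. So it suffices to prove

$$F(v)>\log(1-\lambda)\qquad\text{for all }v\in\mathbb R^{l+1}_{++}\text{ with }\|v\|<1,\ l\ge0.\tag{18}$$

If all components are equal, then $F(v)=0$ and (18) holds. Otherwise, let $(t,r,\dots,r)\in\mathbb R^{l+1}$, with $t>r$, have the same sum and norm as $v$. The Cauchy–Schwarz inequality gives $v_i\le t$ for all $i$. Also $r>0$, because $t\le\|v\|<e^{\rm T}v$.

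The function $\log(1-s)$ has a negative third derivative. So, for $s\le t$, it dominates the quadratic that interpolates it at $t$ and is tangent to it at $r$. Summing over the components gives $F(v)\ge F(t,r,\dots,r)$.

We may thus assume that $v=(t,r,\dots,r)$. Then $r<\lambda<t$, $lr(\lambda-r)=t(t-\lambda)$ and $lr^2<2(1-t)$. Write $1-t=\delta^2$ and $1-\lambda=\delta\tau$, where $0<\delta<\tau<1/\delta$. Inequality (18) becomes

$$t\delta(\tau-\delta)\psi>2\log\tau,\qquad\text{where}\quad\psi\equiv\frac1{r(\lambda-r)}\log\frac{1-r}{1-\lambda}.\tag{19}$$

The logarithmic mean is at most the arithmetic mean, so

$$\psi\ge\frac2{r(2-r-\lambda)}\ge\frac1{r(1-r)}\ge4.$$

Inequality (19) is clear if $\tau\le1$. Let $\tau>1$.

Suppose first that $\delta\ge1/2$. Since $\log\tau<\tau-1\le(\tau-\delta)/(1+\delta)$, it suffices to show that $t\delta(1+\delta)\psi\ge2$. If $t\le1/2$, this follows from $\psi\ge1/(t\delta^2)$. If $t>1/2$, it follows from $\psi\ge4$, because the log-concave function $(1-\delta^2)\delta(1+\delta)$ exceeds $1/2$ at both $\delta=1/2$ and $\delta=1/\sqrt2$.

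Suppose now that $\delta<1/2$, so that $t>3/4$. We claim that $\psi\ge1/(\delta(1-\delta))$. If $l\ge2$, this follows from $r<\delta$. If $l=1$, then $r<\sqrt2\delta$ and $\lambda=(t^2+r^2)/(t+r)\ge0.8t>0.6$. Hence

$$r(2-r-\lambda)\le r(\sqrt2-r)\le2\delta(1-\delta),$$

which proves the claim. The left side of (19) is therefore at least

$$t\,\frac{\tau-\delta}{1-\delta}\ge t\tau>\tfrac34\tau>2\log\tau.\qquad\square$$
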